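# Orbit-Equivariance from Random Node Initialization: Depth and Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbit-equivariant function prescribes a multiset of output labels for each orbit of a graph. We study how many layers a graph neural network with random node initialization needs to produce these multisets exactly, on connected $n$-node graphs with bounded degree and boundedly many orbits. The answer depends on one integer $s$, the greatest common divisor of the orbit sizes and of the numbers of edges inside orbits. If all multiplicities are multiples of $s$ and 1-WL identifies the orbits, then $O(\log\log n)$ layers of unrestricted width suffice. If the graph has logarithmic girth and the target is $\Delta$ relabellings away from such divisibility, then $\Omega(\log\Delta)$ layers are necessary, even with boundedly many globally max-pooled channels per layer. On vertex-transitive graphs of logarithmic girth and diameter, we determine the optimal depth of every target up to a constant factor. There, marking exactly half of the nodes takes $\Theta(\log\log n)$ layers if the degree is odd and $\Theta(\log n)$ layers if it is even.

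## 1 Introduction

Graph neural networks (GNNs) are equivariant, so they give the same output to all nodes of an orbit. Some tasks require such nodes to be treated differently. Morris et al. (2024) introduced *orbit-equivariance* for these tasks: each orbit must receive a prescribed multiset of labels, in any arrangement.

The standard way to separate similar nodes is random node initialization (RNI) (Abboud et al., 2021; Sato et al., 2021). Morris et al. (2024) show that an RNI-GNN with a max-pooling readout can mark exactly one node of an orbit. They ask whether RNI-GNNs can approximate every orbit-equivariant function. We study the quantitative form of this question. Independent noise easily gives the right proportions of labels, but orbit-equivariance demands exact counts. How many layers does that take?

The closest earlier results come from distributed computing, whose connection to GNN depth was developed by Loukas (2020). Ghaffari et al. (2017) observe that a balanced orientation of an odd-degree graph splits its nodes exactly in half. For bounded degree, they compute one deterministically in $O(\log n)$ rounds. Nir & Peleg (2026) show that on cycles, a deterministic local rule can guarantee only the counts $0$ and $n$. Brandt et al. (2016) prove an $\Omega(\log\log n)$ randomized lower bound for sinkless orientation, which, unlike a count, can be checked locally. We know of no earlier characterization of the counts attainable on graphs with a general orbit structure, and of no lower bound for such counts that allows a global readout.

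We make three contributions, all for connected graphs of bounded degree with boundedly many orbits. First, we define an integer `orbit-gcd` and show that all multiplicities divisible by it are attainable in depth $O(\log\log n)$, provided that 1-WL identifies the orbits. Second, on graphs of large girth, we show that a shallow network with few max-pooled channels rarely hits any target that is far from divisible. This holds for arbitrary measurable update functions, unlimited precision, and networks designed for the one input graph. Third, when both results apply and the girth and diameter are logarithmic, we obtain depth bounds for every target that match up to a constant factor and an additive $O(\log\log n)$. The additive term disappears under a condition on degrees that holds for vertex-transitive graphs. All proofs are in Appendix A.

## 2 Background

**Graphs** Throughout, $G$ is a connected, simple, undirected, node-labelled graph with $n\ge4$ nodes, maximum degree at most $d$, and automorphism orbits $r_1,\dots,r_k$. All implicit constants may depend on $d$ and $k$, and logarithms are binary. Let $n_i=|r_i|$. Every node of $r_i$ has the same number $d_{ij}$ of neighbours in $r_j$, so $r_i$ contains $e_i=n_id_{ii}/2$ edges. The ball of radius $R$ around $v$ is $B_R(v)$; it has at most $2d^R$ nodes. We say that *orbit-1-WL succeeds* on $G$ if the stable colour classes of the Weisfeiler-Leman algorithm (1-WL) are the orbits.

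A *flow* on a multigraph is a real function $\varphi$ on directed edges that changes sign when the edge is reversed. Its divergence $\operatorname{div}\varphi(u)$ is its sum over the edges leaving $u$. On a finite multigraph, the divergences sum to zero.

**Orbit-Equivariance** A node-labelling function $f$ is orbit-equivariant if
$$\{\!\{f(\sigma\cdot G)_{\sigma(v)}\mid v\in r\}\!\}=\{\!\{f(G)_v\mid v\in r\}\!\}$$
for all graphs $G$, permutations $\sigma$ and orbits $r$ (Morris et al., 2024). On a given graph, these multisets can be arbitrary. The largest number of distinct values that $f$ takes on one orbit is `max-orbit`$(f)$.

**RNI-GNNs** Each node $v$ draws i.i.d. noise $x_v$ and starts in the state $h_v^0=(G_v,x_v)$, where $G_v$ is its label. For $\ell=1,\dots,L$, a network of depth $L\ge1$ computes
$$M^\ell=\max_{u\in V(G)}\rho_\ell(h_u^{\ell-1})\in\mathbb R^{w_\ell},\qquad h_v^\ell=U_\ell\big(h_v^{\ell-1},\{\!\{h_u^{\ell-1}\mid u\in N(v)\}\!\},M^\ell\big),$$
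and node $v$ outputs $h_v^L$. The maximum is coordinatewise. The functions $\rho_\ell$ and $U_\ell$ are arbitrary measurable functions, and the states may have any finite dimension. The total number of *pooled channels* is $W=\sum_\ell w_\ell$.

A run *solves* $f$ on $G$ if its outputs on every orbit form the same multiset as those of $f(G)$. This is the event measured by graph accuracy in Morris et al. (2024). Fix a constant $w\ge1$. We write $\operatorname{depth}(f,G)$ for the least depth of a network with all $w_\ell\le w$ that solves $f$ on $G$ with probability at least $1/2$.

**Distributed Algorithms** In the LOCAL model, nodes know $n$, have distinct identifiers, and exchange unbounded messages in rounds. Uniform noise in $[0,1)$ supplies random bits, as well as $O(\log n)$-bit identifiers that are distinct with probability $1-O(1/n)$. A node can collect its radius-$R$ ball in $R+1$ layers. Hence an $R$-round randomized algorithm can be run in depth $R+1$ with $W=0$ (cf. Loukas, 2020). We use two algorithms for bounded-degree inputs with $O(n)$ nodes.

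1. A maximal independent set can be found in $O(\log^*n)$ rounds (Linial, 1992).
2. A multigraph, possibly with loops, can be oriented so that every node of degree at least three has an outgoing edge. This *sinkless orientation* takes $O(\log\log n)$ rounds and fails with probability $O(1/n)$ (Ghaffari & Su, 2017; Ghaffari et al., 2017, Corollary 2.3).

## 3 Divisibility

Suppose that a cubic graph is oriented so that every node has out-degree one or two. There are $3n/2$ edges, so exactly $n/2$ nodes have out-degree two. This is the observation of Ghaffari et al. (2017). The count is exact because it equals $|E(G)|-|V(G)|$. The following definition covers all integer combinations of this kind.

**Definition 1.** *We define* `orbit-gcd`$(G)$ *to be* $s=\gcd(n_1,\dots,n_k,e_1,\dots,e_k)$. *We write $\nu_i=n_i/s$ and $\nu=\sum_i\nu_i=n/s$.*

For a vertex-transitive graph, $s=n/2$ if the degree is odd and $s=n$ if it is even. In general, $s$ is linear in $n$.

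**Proposition 1.** *We have $\nu_id_{ij}=\nu_jd_{ji}$, each $\nu_id_{ii}$ is even, and $\nu=O(1)$. Every node is within distance $k-1$ of every orbit.*

**Definition 2.** *A labelling of $G$ is **flat** if it is constant on each orbit. It is **divisible** if, on each orbit, the multiplicity of every label is a multiple of $s$. We write $\Delta_0$ and $\Delta$ for the least number of nodes that must be relabelled to make $f(G)$ flat and divisible, respectively.*

Equivariant functions have flat outputs. Flat labellings are divisible, so $\Delta\le\Delta_0$. Each of these distances is witnessed by a single count.

**Proposition 2.** *There are an orbit $r_t$ and a finite set $S$ of labels such that $m=|\{v\in r_t\mid f(G)_v\in S\}|$ is at distance at least $\Delta/(3\nu)$ from $s\mathbb Z$. There is also such a pair for which $m$ is at distance at least $\Delta_0/(3\nu)$ from $n_t\mathbb Z$.*

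Some divisible targets are very cheap. If $d_{ii}=1$, then matched nodes of $r_i$ can compare their noise and split the orbit in half. The next condition rules out such shortcuts.

**Definition 3.** *The orbit $r_i$ is **thick** if $\gcd(d_{i1},\dots,d_{ik})>1$.*

The single orbit of a vertex-transitive $G$ is thick.

## 4 The Depth of RNI-GNNs

We first show that every divisible target is attainable at small depth. No assumption on girth or diameter is needed.

**Theorem 1.** *Suppose that orbit-1-WL succeeds on $G$ and that $f(G)$ is divisible. Then an RNI-GNN of depth $O(\log\log n)$ with no readout solves $f$ on $G$ with probability $1-O(1/n)$.*

The network groups the nodes into clusters of constant size. It then rounds a flow between the clusters, so that each cluster receives an integer share of $s$.

Our main result is a converse. We read $1/0$ as $\infty$.

**Theorem 2.** *There is a constant $C=C(d,k)$ with the following property. Let $P$ be the probability that an RNI-GNN of depth $L$ with $W$ pooled channels solves $f$ on $G$, and suppose that $G$ has girth greater than $4L$.*

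1. *We have*
$$P\le 2^{CL}\left(\frac{W+1}{\Delta}\right)^{1/4}.$$
2. *If every orbit on which $f(G)$ is not constant is thick, then also*
$$P\le 2^{CL}\left(\frac{W+1}{\Delta_0}\right)^{1/4}+2^{2^{CL}}\left(\frac{W+1}{n}\right)^{1/3}.$$

For instance, let the girth be logarithmic, $\Delta=\Omega(n)$ and $W\le n^{1-\varepsilon}$. Then every network of depth $o(\log n)$ has $P\le n^{-\varepsilon/4+o(1)}$.

The proof has three ideas. First, resampling a few nodes rarely changes a pooled maximum, so a successful network behaves like a local rule whose total count is almost conserved. Second, an almost conserved count is the divergence of a local flow, up to its mean and a small error. Exact statements of this kind are classical for cellular automata (Hattori & Takesue, 1991). Third, counts are integers, so the flow is almost constant modulo one, and this forces divisibility. Part 2 applies the round elimination method of Brandt et al. (2016) to that flow.

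We combine these theorems with a procedure that corrects a few labels by max pooling. Let
$$\Phi=\min\{\log(2+\Delta_0),\ \log\log n+\log(2+\Delta)\}.$$

**Theorem 3.** *Fix $\Lambda\ge1$. The following hold with constants depending only on $d,k,w,\Lambda$.*

1. *If $G$ has diameter at most $\Lambda\log n$ and orbit-1-WL succeeds on $G$, then $\operatorname{depth}(f,G)=O(\Phi)$.*
2. *If $G$ has girth at least $(\log n)/\Lambda$, then $\operatorname{depth}(f,G)=\Omega(\log(2+\Delta))$. If in addition every orbit on which $f(G)$ is not constant is thick, then $\operatorname{depth}(f,G)=\Omega(\Phi)$.*

## 5 Examples

**One Orbit** For every prime power $q$, Morgenstern (1994) constructs an infinite family of $(q+1)$-regular Cayley graphs with logarithmic girth and diameter. On these graphs, Theorem 3 gives $\operatorname{depth}(f,G)=\Theta(\Phi)$ for every $f$. Table 1 lists some cases.

Table 1: Optimal depth on bounded-degree vertex-transitive graphs of logarithmic girth and diameter.

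| Target | Odd degree | Even degree |
|---|---|---|
| Mark exactly $m\le n/4$ nodes | $\Theta(\log(2+m))$ | $\Theta(\log(2+m))$ |
| Mark exactly $n/2$ nodes | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| Three labels, each on $\Omega(n)$ nodes | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Number the nodes $1,\dots,n$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

The last row is the numbering step that the Orbit-Indiv-GNN of Morris et al. (2024) performs outside message passing. On these graphs, an RNI-GNN needs depth proportional to the diameter to reproduce it.

**Two Orbits** Subdivide every edge of an arc-transitive cubic graph of logarithmic girth, such as a bipartite sextet graph (Biggs & Hoare, 1983; Weiss, 1984). There are two orbits, of sizes $2s$ and $3s$. Both are thick, and their degrees distinguish them. Splitting the larger orbit into three equal parts has depth $\Theta(\log\log n)$, by Theorems 1 and 3. Splitting it into two parts as equal as possible has $\Delta\ge(s-1)/2$ and needs depth $\Omega(\log n)$. Thus a smaller `max-orbit` can require exponentially more depth on the same graph.

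**Wide Pooling** Some bound on $W$ is necessary. On a vertex-transitive graph, let each node write a one into a random channel out of $n^2$. With probability at least $1/2$, the chosen channels are distinct. One layer then tells each node its rank, which solves any target.

## 6 Conclusion

On the graphs considered here, the depth needed to produce an orbit-equivariant output from independent noise is governed by its distance from flat and divisible labellings. The halving of odd-degree graphs is the simplest case of a general divisibility rule. At large girth, a few max-pooled channels allow only small departures from that rule.

**Limitations** The lower bounds need large girth and do not cover sum or mean readouts. The upper bounds use unrestricted state dimensions and update functions, and say nothing about training. For orbits that are not thick, an additive $O(\log\log n)$ gap remains. The results are asymptotic and make no prediction for small molecules.

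## A Proofs

### A.1 Proposition 1

*Proof.* Counting edges gives $n_id_{ij}=n_jd_{ji}$ and $\nu_id_{ii}=2e_i/s$, which is even.

Call $i$ and $j$ adjacent if $d_{ij}>0$. This *orbit graph* is connected, and any path in it can be followed from any node of its first orbit. This proves the claim about distances.

Connectivity also shows that the matrix $(d_{ij})$ determines all ratios $n_i/n_j$. It therefore determines $n/g$, where $g=\gcd(n_1,\dots,n_k)$. There are finitely many matrices, so $n/g=O(1)$. Since $g$ divides every $2n_i$ and $2e_i$, it divides $2s$. Hence $\nu\le2n/g=O(1)$. □

### A.2 Proposition 2

*Proof.* Fix an orbit $r_i$ and a divisor $\sigma$ of $n_i$. Suppose that for every set of labels, the corresponding count on $r_i$ is within $\Gamma$ of $\sigma\mathbb Z$. We claim that relabelling at most $3\Gamma n_i/\sigma$ nodes makes all multiplicities on $r_i$ divisible by $\sigma$. If $\Gamma\ge\sigma/3$, we can relabel the whole orbit.

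Otherwise, write the multiplicity of each label $a$ as $\sigma q_a+\delta_a$, with $q_a$ a non-negative integer and $|\delta_a|\le\Gamma$. Add up the positive $\delta_a$ one at a time. If a partial sum is at most $\Gamma$, the next is at most $2\Gamma<\sigma-\Gamma$. That sum is also within $\Gamma$ of $\sigma\mathbb Z$, so it is again at most $\Gamma$. The same argument applies to the negative $\delta_a$.

Thus $|\sum_a\delta_a|\le\Gamma<\sigma$. This sum is a multiple of $\sigma$, so it is zero. Moving the at most $\Gamma$ surplus nodes to the labels with a deficit proves the claim.

Now sum over the orbits, taking for $\Gamma$ the largest distance that occurs. The choice $\sigma=s$ gives $\Delta\le3\nu\Gamma$. The choice $\sigma=n_i$ gives $\Delta_0\le3k\Gamma\le3\nu\Gamma$. □

### A.3 Theorem 1

We first record a rounding procedure. It combines the trail-merging argument of Ghaffari et al. (2017) with standard bit-by-bit flow rounding (cf. Cohen, 1995).

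**Lemma 1.** *Fix $\varepsilon>0$, and let $\theta$ be a flow on a bounded-degree loopless multigraph with at most $n$ nodes. In $O(\log\log n)$ rounds, with probability $1-O(1/n)$, one can compute a flow $\theta'\equiv\theta\pmod1$ such that $|\operatorname{div}\theta'(v)|\le\varepsilon\deg(v)+5$ for all $v$.*

*Proof.* We first show how to orient any given set of edges so that in-degree and out-degree differ by at most $\frac\varepsilon2\deg(v)+5$ at every $v$.

Maintain a partition of the edges into trails, starting from single edges, and regard the trails as the edges of a multigraph. A node with $\delta$ trail ends splits them into $\lfloor\delta/3\rfloor$ triples and a remainder, and treats each group as a separate node. A sinkless orientation gives it at least $\lfloor\delta/3\rfloor$ outgoing trails, from which it concatenates $\lfloor\delta/6\rfloor$ pairs.

Each trail is outgoing at only one end, so the maximum trail length at most doubles. The node is left with $\delta-2\lfloor\delta/6\rfloor\le(2\delta+5)/3$ ends. After $j$ repetitions it has at most $(2/3)^j\deg(v)+5$ ends. Take a constant $j$ with $(2/3)^j\le\varepsilon/2$, and orient each trail consistently. The imbalance at a node is at most its number of trail ends.

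Now choose $J\ge1$ with $2^{-J}\le\varepsilon/2$, and round $\theta$ towards zero to a flow $\theta_J$ with values in $2^{-J}\mathbb Z$. For $j=J,\dots,1$, orient as above the edges on which $\theta_j$ is an odd multiple of $2^{-j}$. Add $2^{-j}$ in the direction of the orientation to obtain $\theta_{j-1}$. Then $\theta_0$ is integral, and $\theta'=\theta-\theta_0$ satisfies
$$|\operatorname{div}\theta'(v)|\le2^{-J}\deg(v)+\sum_{j=1}^J2^{-j}\left(\tfrac\varepsilon2\deg(v)+5\right)\le\varepsilon\deg(v)+5.$$
We used a constant number of sinkless orientations, all on trails of constant length. □

*Proof of Theorem 1.* If $n$ is bounded, every node collects the whole graph and sorts each orbit by noise. So assume that $n$ is large. The colour classes of 1-WL are unions of orbits, so 1-WL stabilizes within $k$ rounds. Every node then knows its orbit.

It suffices to split each orbit $r_t$ into $\nu_t$ numbered parts of size $s$, because any divisible target is obtained by labelling these parts. Fix $t$. Put $p_t=1/\nu_t$ and $p_i=0$ for $i\ne t$, so that $\sum_in_ip_i=s$.

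**A flow.** Choose integers $\alpha_i,\beta_i$ with $s=\sum_i(\alpha_in_i+\beta_ie_i)$. The numbers $y_i=\alpha_in_i+\beta_ie_i-n_ip_i$ sum to zero. The orbit graph is connected, so it carries a flow $\Theta$ with $\sum_{j\ne i}\Theta_{ij}=y_i$ for all $i$.

On an edge of $G$ from $r_i$ to $r_j$ with $i\ne j$, let $\theta=\Theta_{ij}/(n_id_{ij})$. On an edge inside $r_i$, let $\theta=\beta_i/2$ in the direction of increasing identifier. This defines a flow whose value on each edge is known to its endpoints. For $v\in r_i$,
$$p_i+\operatorname{div}\theta(v)\equiv p_i+\frac{y_i}{n_i}+\frac{\beta_id_{ii}}2=\alpha_i+\beta_id_{ii}\equiv0\pmod1.\tag{1}$$

**Clusters.** Let $R$ be a constant to be chosen below. Compute a maximal set of centres at pairwise distance greater than $2R$, as a maximal independent set in a power of $G$. Each node of $r_t$ joins a nearest centre. Every other node joins the cluster of a nearest node of $r_t$. Any two nodes of a cluster are at bounded distance in $G$.

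For a cluster $X$, let $n_X=|X\cap r_t|$. By Proposition 1, $|X|\le2d^kn_X$, so at most $2d^{k+1}n_X$ edges leave $X$.

The cluster contains all nodes of $r_t$ within distance $R$ of its centre. Since $n$ is large, a shortest path of length $R$ starts at that centre. The nodes at positions $0,2k,4k,\dots$ up to $R-k$ on this path are within distance $k-1$ of distinct nodes of $r_t$. Hence $n_X\ge(R-k)/(2k)$. Choose $R$ so that this is at least $10\nu_t^2$.

**Rounding.** Contract the clusters and discard loops. Apply Lemma 1 to $\theta$ on the resulting multigraph, with $\varepsilon=1/(4d^{k+1}\nu_t^2)$. Each of its rounds takes $O(1)$ rounds in $G$. We obtain $|\operatorname{div}\theta'(X)|\le n_X/\nu_t^2$. Define
$$z_X=n_X/\nu_t+\operatorname{div}\theta'(X).$$
Summing (1) over $X$ shows that $z_X$ is an integer. Moreover,
$$\sum_Xz_X=s,\qquad z_X\ge0,\qquad(\nu_t-1)z_X\le(1-\nu_t^{-2})\,n_X\le n_X.$$
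Each cluster can therefore put $z_X$ of its nodes from $r_t$ into each of the parts $1,\dots,\nu_t-1$, and the rest into part $\nu_t$. Every part then has exactly $s$ nodes. □

### A.4 Theorem 2

We first study local rules on a tree (Lemmas 2, 3 and 4). We then handle pooling (Lemma 5) and prove the theorem. We write $\|y\|$ for the distance from $y$ to $\mathbb Z$, and put $b=2d^{2L}$.

Let $T$ be the universal covering tree of $G$. A node of $T$ has *type* $i$ if it lies over $r_i$, and it then has $d_{ij}$ neighbours of type $j$. The type-preserving automorphisms of $T$ are transitive on the nodes of each type and on the directed edges of each ordered pair of types. In particular, an edge whose ends have equal types can be reversed. Give the nodes of $T$ i.i.d. noise. We call a family of functions of the noise *invariant* if it commutes with these automorphisms.

Fix a type $t$. A *local rule* is an invariant family $(F_v)_{v\in T}$ of measurable $\{0,1\}$-valued functions such that $F_v$ depends only on the noise in $B_L(v)$, and $F_v=0$ unless $v$ has type $t$. For $v$ of type $i$, write $p_v=p_i=\mathbb EF_v$. Put $p=p_t$.

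For a function $g$ of the noise, let $\delta_zg$ be its change when $x_z$ is replaced by an independent copy. Define
$$D_z=\sum_v\delta_zF_v,\qquad\eta=\max_z\mathbb E|D_z|.$$
Thus $D_z$ is the change in the total count. It depends only on the noise in $B_{2L}(z)$ and on the new copy, and $|D_z|\le b$. We call $\eta$ the *leak* of the rule.

**Lemma 2.** *For every local rule there is an invariant flow $\varphi$ on $T$ such that $|\varphi|\le b$ and $\varphi(u,v)$ depends only on the noise in $B_{2L}(u)$. There are also constants $c_{ij}$, defined when $d_{ij}>0$, with $c_{ij}+c_{ji}\in\mathbb Z$. For every node $u$ and every edge $(u,v)$ of types $(i,j)$, they satisfy*
$$\mathbb E|F_u-p_u-\operatorname{div}\varphi(u)|\le(d+1)b\eta,\qquad\mathbb E\|\varphi(u,v)-c_{ij}\|\le2b\eta.$$

*Proof.* Deleting the edge $uv$ leaves components $T_u\ni u$ and $T_v\ni v$. Let $\mathbb E_u$ integrate out the noise on $T_v$, keeping that on $T_u$. Define $\mathbb E_v$ symmetrically. Put
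$$\varphi(u,v)=\frac12\sum_{a\in T_u}(F_a-\mathbb E_uF_a+\mathbb E_vF_a-p_a)-\frac12\sum_{a\in T_v}(F_a-\mathbb E_vF_a+\mathbb E_uF_a-p_a).$$
The term for $a$ vanishes unless $B_L(a)$ contains both $u$ and $v$, and its absolute value is at most two. Hence $\varphi$ is an invariant flow with the stated bound and locality. It has mean zero.

Fix a node $z$, and let $Q=\sum_{a\in T_v}\delta_zF_a$. The corresponding sum over $T_u$ is $D_z-Q$. If $z\in T_v$, then $\delta_z\mathbb E_uF_a=0$ and $\delta_z\mathbb E_vF_a=\mathbb E_v\delta_zF_a$. If $z\in T_u$, the roles are exchanged. Substitution gives
$$\delta_z\varphi(u,v)+Q=\begin{cases}\frac12(D_z+\mathbb E_vD_z)&\text{if }z\in T_v,\\[2pt]\frac12(D_z-\mathbb E_uD_z)&\text{if }z\in T_u.\end{cases}$$
In both cases,
$$\mathbb E|\delta_z\varphi(u,v)+Q|\le\eta.\tag{2}$$

Let $g=F_u-p_u-\operatorname{div}\varphi(u)$. As $v$ ranges over the neighbours of $u$, the sets $T_v$ partition $T\setminus\{u\}$. By (2), $\mathbb E|\delta_zg-D_z|\le d\eta$, and so $\mathbb E|\delta_zg|\le(d+1)\eta$.

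Let $x'$ be an independent copy of all the noise $x$. The function $g$ has mean zero and depends on at most $b$ coordinates. Replacing these one at a time gives
$$\mathbb E|g|\le\mathbb E|g(x)-g(x')|\le(d+1)b\eta.$$

For the second estimate, abbreviate $\varphi(u,v)$ to $\varphi$. Since $Q$ is an integer, (2) gives $\mathbb E\|\delta_z\varphi\|\le\eta$. The same replacement argument gives $\mathbb E\|\varphi(x)-\varphi(x')\|\le b\eta$. Fixing a suitable $x'$, we obtain a constant $c$ with $\mathbb E\|\varphi-c\|\le b\eta$.

If $i<j$, put $c_{ij}=c$ and $c_{ji}=-c$. If $i=j$, reversing the edge shows that $\varphi$ and $-\varphi$ have the same law. Then $\|2c\|\le\mathbb E\|\varphi+c\|+\mathbb E\|\varphi-c\|\le2b\eta$. So $c$ is within $b\eta$ of a point of $\frac12\mathbb Z$, which we take as $c_{ii}$. □

The next lemma is round elimination (Brandt et al., 2016), with quantiles in place of yes-or-no decisions.

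**Lemma 3.** *Let $\psi(u,v)$ be an invariant family indexed by the directed edges of $T$. Suppose that $\psi(u,v)$ depends only on the noise in $B_R(u)$, and takes values in a finite set $Y_{ij}$ on edges of types $(i,j)$. Let $H_1,\dots,H_k$ be real numbers and $K=d+1$. Suppose that each of the constraints*
$$\psi(u,v)+\psi(v,u)\ge0\quad\text{(edge)},\qquad\sum_{v\in N(u)}\psi(u,v)\le H_{\operatorname{type}(u)}\quad\text{(node)}$$
*fails with probability at most $\varepsilon$, where $0<\varepsilon<K^{-2K^{2R+1}}$. Then there are constants $\gamma_{ij}\in Y_{ij}$ with $\gamma_{ij}+\gamma_{ji}\ge0$ and $\sum_jd_{ij}\gamma_{ij}\le H_i$.*

*Proof.* We shrink the set on which $\psi(u,v)$ depends in $2R+1$ steps, along the chain
$$B_R(u)\supseteq B_R(u)\cap B_R(v)\supseteq B_{R-1}(u)\supseteq\dots\supseteq B_0(u)\supseteq\varnothing.$$
In each step, write the current failure bound as $\lambda^{d+1}$, with $0<\lambda<1$.

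*From $B_\ell(u)$ to $B_\ell(u)\cap B_\ell(v)$.* Condition on the noise in the smaller set. Let $\psi'(u,v)$ be the least $y\in Y_{ij}$ such that $\psi(u,v)\le y$ has conditional probability at least $\lambda$. Then $\Pr[\psi(u,v)<\psi'(u,v)]\le\lambda$, so a node constraint fails for $\psi'$ with probability at most $\lambda^{d+1}+d\lambda$.

The values $\psi(u,v)$ and $\psi(v,u)$ are conditionally independent. If $\psi'$ violates the edge constraint, then $\psi$ does so with conditional probability at least $\lambda^2$. Hence $\psi'$ violates it with probability at most $\lambda^{d-1}$.

*From $B_\ell(u)\cap B_\ell(v)$ to $B_{\ell-1}(u)$.* Again condition on the smaller set. Let $\psi'(u,v)$ be the greatest $y\in Y_{ij}$ such that $\psi(u,v)\ge y$ has conditional probability at least $\lambda$. Then $\Pr[\psi(u,v)>\psi'(u,v)]\le\lambda$, so an edge constraint fails for $\psi'$ with probability at most $\lambda^{d+1}+2\lambda$.

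The remaining noise used by $\psi(u,v)$ lies in $T_v$. The values $\psi(u,v)$ for $v\in N(u)$ are therefore conditionally independent. As before, $\psi'$ violates a node constraint with probability at most $\lambda^{d+1}/\lambda^d=\lambda$.

Both steps preserve invariance. Since $d\ge2$, the new failure bound is at most $K\lambda$ in each case. By induction, the bound after $j\le2R+1$ steps is at most $K^2\varepsilon^{K^{-j}}<1$. After the last step, the values are constants that depend only on the types. A constraint on constants that fails with probability less than one holds. □

**Lemma 4.** *For a local rule, let $\kappa$ be the integer nearest to $\nu_tp$, rounding ties up. Then $|\nu_tp-\kappa|=O(b\eta)$. Moreover, there is $C_0=C_0(d,k)$ such that $\kappa\in\{0,\nu_t\}$ whenever $r_t$ is thick and $\eta\le\tau_0:=2^{-2^{C_0L}}$.*

*Proof.* Since $F_u$ is an integer, Lemma 2 gives
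$$\Big\|p_i+\sum_jd_{ij}c_{ij}\Big\|\le(3d+1)b\eta\qquad\text{for every }i.\tag{3}$$
By Proposition 1 and $c_{ij}+c_{ji}\in\mathbb Z$, the sum $\sum_{i,j}\nu_id_{ij}c_{ij}$ is an integer. Multiplying the expression in (3) by $\nu_i$ and summing over $i$ gives $\|\nu_tp\|\le\nu(3d+1)b\eta$. This is the first claim.

For the second claim, put $\xi=1/(8\nu)$. Let $\psi(u,v)$ be the point of $c_{ij}+\mathbb Z$ nearest to $\varphi(u,v)$, rounding ties up. It takes finitely many values. Fix a node $u$. By Markov's inequality, except with probability $O(b\tau_0)$, we have
$$|F_u-p_u-\operatorname{div}\varphi(u)|\le\xi/2\quad\text{and}\quad|\psi(u,v)-\varphi(u,v)|\le\xi/(2d)\ \text{ for all }v\in N(u).$$
On this event, $\psi(v,u)=-\psi(u,v)$ for all $v\in N(u)$, and $\sum_v\psi(u,v)$ is within $\xi$ of $F_u-p_u$.

If $C_0$ is large, Lemma 3 applies with $R=2L$. We apply it to $\psi$ with $H_t=1-p+\xi$, and to $-\psi$ with $H_t=p+\xi$. In both cases, $H_i=\xi$ for $i\ne t$. We obtain constants $\gamma_{ij}\in c_{ij}+\mathbb Z$ and $\gamma'_{ij}\in-c_{ij}+\mathbb Z$. Put $a_i=\sum_jd_{ij}\gamma_{ij}$ and $a'_i=\sum_jd_{ij}\gamma'_{ij}$. The edge constraints give
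$$\sum_i\nu_ia_i=\frac12\sum_{i,j}\nu_id_{ij}(\gamma_{ij}+\gamma_{ji})\ge0.$$
Since $a_i\le\xi$ for $i\ne t$, it follows that $\nu_ta_t\ge-1/8$. Likewise, $\nu_ta'_t\ge-1/8$.

The number $a_t+a'_t$ is at most $1+2\xi<2$. It is also an integer multiple of $\gcd_j d_{tj}\ge2$, so it is at most zero. Hence $|\nu_ta_t|\le1/8$.

Finally, (3) gives $\|p+a_t\|\le\xi$ when $C_0$ is large. Therefore $\nu_t\|p\|\le1/4$. Since $0\le p\le1$, we conclude that $\kappa\in\{0,\nu_t\}$. □

We now return to the network on $G$. Let $M(x)\in\mathbb R^W$ list all its pooled values. The *witness* of a pooled channel is the first node, in a fixed order, that attains its maximum. Let $\mu(v)$ be the probability that some witness is within distance $L$ of $v$, and put $\mu(B)=\sum_{v\in B}\mu(v)$. There are at most $W$ witnesses, so $\mu(V(G))\le Wb$. Writing $\mu_v=\mu(B_{2L}(v))$, we obtain
$$\sum_v\mu_v\le Wb^2.\tag{4}$$

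**Lemma 5.** *Let $x'$ be obtained from $x$ by resampling a fixed set $B\subseteq V(G)$. Then $\Pr[M(x)\ne M(x')]\le2\mu(B)$.*

*Proof.* The assignments $x$ and $x'$ have the same law. Except with probability $2\mu(B)$, no witness of either run is within distance $L$ of $B$. On this event, we use induction on the layers.

Suppose that the pooled values of all earlier layers agree. Then the current states agree at all nodes farther than $L$ from $B$, including the witnesses of both runs. Each maximum in one run is thus a value attained in the other run, so the maxima agree. □

*Proof of Theorem 2.* Take $t,S,m$ from Proposition 2, using its first statement for part 1 and its second for part 2. Let $Z$ be the number of nodes of $r_t$ whose output lies in $S$. Then $P\le\Pr[Z=m]$. Put $\overline W=W+1$.

**Freezing the readout.** For $M\in\mathbb R^W$, run the network on $T$ with its pooled values replaced by the constants $M$. Let $F_v^M$ indicate that $v$ has type $t$ and an output in $S$. This is a local rule. Denote its leak, flow and integer by $\eta(M)$, $\varphi^M$ and $\kappa(M)$. They are measurable in $M$ by Fubini's theorem.

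Pull the noise on $G$ back to $T$. By invariance, $F^M$ and $\varphi^M$ descend to $G$. Message passing commutes with covering maps, so $Z=\sum_{v\in V(G)}F_v^{M(x)}(x)$. Since the girth exceeds $4L$, the covering map is injective on balls of radius $2L$. Thus, for fixed $M$, the estimates of Lemma 2 hold on $G$, and each $D_z$ has the same law on $G$ as on $T$.

Fix $\tau>0$. We split the event $Z=m$ according to whether $\eta(M(x))\le\tau$.

**Small leak.** Define
$$A_v^M=F_v^M-\mathbf 1[v\in r_t]\,\kappa(M)/\nu_t-\operatorname{div}\varphi^M(v).$$
This depends only on the noise in $B_{2L}(v)$. We have $|A_v^M|=O(b)$, and Lemmas 2 and 4 give $\mathbb E|A_v^M|=O(b\,\eta(M))$ for fixed $M$. Divergences sum to zero and $n_t/\nu_t=s$, so
$$\sum_vA_v^{M(x)}(x)=Z-\kappa(M(x))\,s.$$

Fix $v$, and obtain $x'$ by resampling $B_{2L}(v)$. Then $M(x')$ is independent of the restriction of $x$ to this ball. By Lemma 5, it equals $M(x)$ except with probability $2\mu_v$. Hence
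$$\mathbb E\Big[\mathbf 1[\eta(M(x))\le\tau]\,\big|A_v^{M(x)}(x)\big|\Big]=O(b\tau+b\mu_v).$$

Let $\Gamma$ be the distance from $m$ to $s\mathbb Z$. Summing over $v$, and using (4) and Markov's inequality, gives
$$\Pr[Z=m,\ \eta(M(x))\le\tau]\le2^{O(L)}\,\frac{n\tau+W}{\Gamma}.\tag{5}$$
If $r_t$ is thick and $\tau\le\tau_0$, then $\kappa s\in\{0,n_t\}$ on this event, by Lemma 4. In that case, (5) also holds with $\Gamma$ equal to the distance from $m$ to $n_t\mathbb Z$.

**Large leak.** Put $\beta=(\overline W/(n\tau))^{1/3}$. We claim that
$$\Pr[Z=m,\ \eta(M(x))>\tau]\le2^{O(L)}\beta.\tag{6}$$
We may assume that $\beta<1$. Let $q_i(M)$ be the probability that $D_z\ne0$ under the rule $F^M$, for $z$ of type $i$. If $\eta(M)>\tau$, then $q_i(M)\ge\tau/b$ for some $i$. We fix $i$ and later take a union bound over the $k$ choices.

Put $b_1=2\nu b^2$. By (4) and $n_i\ge n/\nu$, at least $n/(2\nu)$ nodes $z\in r_i$ satisfy $\mu_z\le b_1W/n$. A ball of radius $4L$ has at most $b^2$ nodes. We can therefore greedily choose
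$$J=\big\lfloor\beta n/(b_1\overline W)\big\rfloor\le n/b_1$$
of these nodes at pairwise distance greater than $4L$. Call them centres.

Let $B$ be the union of the balls of radius $2L$ around the centres, and obtain $x'$ by resampling $B$. By Lemma 5, $M'=M(x')$ equals $M(x)$ except with probability $2\beta$.

Condition on $x'$, and suppose that $q:=q_i(M')\ge\tau/b$. The noise $x$ is now fixed outside $B$ and i.i.d. on $B$. Generate its value at each centre $z$ by drawing two independent values and selecting one with a fair bit $\omega_z$. Given everything except these bits,
$$\sum_vF_v^{M'}(x)=\text{constant}+\sum_{z\text{ centre}}\omega_zD_z.$$
The balls are disjoint, so the number $Y$ of nonzero coefficients has distribution $\operatorname{Bin}(J,q)$.

A sum of $Y$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\binom{Y}{\lfloor Y/2\rfloor}2^{-Y}\le(Y+1)^{-1/2}$ (Erdős, 1945). Also, $\mathbb E[1/(Y+1)]\le1/((J+1)q)$. By Jensen's inequality, the displayed count equals $m$ with probability at most
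$$((J+1)q)^{-1/2}\le\sqrt{bb_1}\,\beta.$$
Adding the error $2\beta$ and summing over $i$ proves (6).

**Choosing the threshold.** For part 1, we may assume that $\Delta>0$. We have $\Gamma\ge\Delta/(3\nu)$. If $\Gamma<\overline W$, the claim is trivial for large $C$. Otherwise, choose $n\tau=\overline W^{1/4}\Gamma^{3/4}$. Both (5) and (6) are then at most $2^{O(L)}(\overline W/\Gamma)^{1/4}$.

For part 2, assume that $\Delta_0>0$, and let $\Gamma\ge\Delta_0/(3\nu)$ be the distance from $m$ to $n_t\mathbb Z$. Since $\Gamma>0$, the labelling $f(G)$ is not constant on $r_t$, so $r_t$ is thick. Again we may assume that $\Gamma\ge\overline W$. Choose
$$n\tau=\min\{\overline W^{1/4}\Gamma^{3/4},\ n\tau_0\}.$$
Adding (5) and (6) gives
$$P\le2^{O(L)}\Big[(\overline W/\Gamma)^{1/4}+\big(\overline W/(n\tau_0)\big)^{1/3}\Big].$$
Since $\tau_0=2^{-2^{C_0L}}$, this is the stated bound for a large enough $C$. □

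### A.5 Theorem 3

*Proof.* We prove the two parts separately.

**Upper bound.** We first show that balls grow exponentially. Let $g(R)$ be the largest size of a ball of radius $R$ in $G$, and let $D\le\Lambda\log n$ be the diameter. We have $g(R+R')\le g(R)g(R')$. For $1\le R\le D$, this gives $n\le g(R)^{2D/R}$, and so $g(R)\ge2^{R/(2\Lambda)}$.

Balls of equal radius around nodes of one orbit have equal size. By Proposition 1, every ball of radius $R+k$ therefore has at least $\min\{n,2^{R/(2\Lambda)}\}$ nodes.

Let $y$ be a nearest flat labelling to $f(G)$, or a nearest divisible one. Let $\Delta_*\in\{\Delta_0,\Delta\}$ be its distance from $f(G)$. Split the orbits into parts on which $y$ is constant: the orbits themselves in the flat case, and parts of size $s$ in the divisible case. There are at most $\nu$ parts. For each part, record its label under $y$ and the list of at most $\Delta_*$ replacements that turn $y$ into $f(G)$.

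The network first computes its own partition of the orbits into parts of these sizes, and gives them the recorded labels. This takes depth $O(1)$ in the flat case. It takes depth $O(\log\log n)$ in the divisible case, by Theorem 1.

It remains to make the replacements. Choose $R=O(\log(2+\Delta_*))$ such that all balls of radius $R$ have at least $\min\{n,\nu\Delta_*\}$ nodes. Each computed part $X$ has $|X|\ge n/\nu$, so
$$\frac1n\sum_v|B_R(v)\cap X|=\frac1n\sum_{u\in X}|B_R(u)|\ge\min\{|X|,\Delta_*\}.$$

Pool the value $|B_R(v)\cap X|+x_v$, where $x_v$ is uniform in $[0,1)$. Almost surely, one node alone attains the maximum, and its ball contains enough nodes of $X$ for all the replacements. In $O(R)$ further layers, these nodes learn the ball, sort themselves by noise, and apply the list.

Doing this for each part uses at most one pooled channel per layer and $O(R)$ layers in total. The better of the two choices of $y$ gives depth $O(\Phi)$, with success probability $1-O(1/n)$. For bounded $n$, the nodes instead collect the whole graph.

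**Lower bound.** Suppose that a network of depth $L$ has $P\ge1/2$. If the girth is at most $4L$, then $L=\Omega(\log n)$ and both claims hold.

Otherwise, Theorem 2 applies with $W\le wL$. Its first part gives $\Delta\le16(wL+1)2^{4CL}$, and hence $\log(2+\Delta)=O(L)$.

Under the thickness assumption, one of the two terms in its second part is at least $1/4$. If it is the first term, then $\log(2+\Delta_0)=O(L)$. If it is the second, then $\log\log n=O(L)$, and so $\log\log n+\log(2+\Delta)=O(L)$. In either case, $\Phi=O(L)$. □
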